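# On Inherent Privacy of Posterior Sampling: A Short Proof from One Moment Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

Releasing one draw from a Bayesian posterior can satisfy Differential Privacy (DP) with no added noise. Zhou and Liu recently expressed the Rényi divergence between neighboring posteriors through two exponential moments of the log-likelihood ratio. We prove their theorem by evaluating a single identity at two exponents, with no auxiliary lemma. A third exponent gives the reverse divergence under the same posterior. We also give short proofs of their guarantees for uniformly bounded, sub-Gaussian and sub-exponential log-likelihood ratios. The sharp bounded-case constant is obtained without convex ordering or optimization, and is attained by a Bernoulli model. One Gaussian integral covers their Gaussian-likelihood results in both directions and under both neighboring relations.

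## 1 Introduction

**Background and Motivation.** DP [1] limits how far one record can move the output distribution of an algorithm. Bayesian inference has randomness of its own, so it is natural to ask how much privacy One-Posterior-Sampling (OPS) provides unaided. Zhou and Liu [2] answer this question in terms of Rényi DP [3]. Their main result, Theorem 3 of [2], is an exact formula for the divergence between neighboring posteriors, and their guarantees all follow from it.

Their argument treats related quantities separately. A lemma computes the ratio of marginal likelihoods, a second calculation gives the forward divergence, and the reverse divergence uses a new set of moments under the other posterior. We read all three from one function.

**Our Contributions.**

- We prove the *exact characterization* of [2], its supporting lemma, and a reverse formula from *one identity* (Theorem 1).
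- We prove the guarantees for the three *tail regimes* with the same constants. The bounded case needs only the convexity of one function and $\log z\le z-1$. We also realize its bound by neighboring posteriors, a point left unsettled in [2].
- We replace the separate Gaussian calculations of [2] with *one formula* (Proposition 6).

No result of [2] is assumed. For Theorem 1 alone the gain is modest: the original proof is already elementary, and ours merges its steps without introducing a new principle. The larger savings come in the consequences.

**Related Work.** The link between Rényi divergence and the moment generating function of the privacy loss is standard [3, 4]. Nielsen and Nock [5] express Rényi divergences within an exponential family through its log-normalizer, and Geumlek, Song and Chaudhuri [6] use this expression for conjugate OPS. Any two equivalent distributions span an exponential family whose statistic is their log-likelihood ratio; see Brekelmans et al. [7]. This is the closest precedent for our proof, which is that calculation with the exponential family left out.

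A privacy loss confined to an interval of fixed length is the bounded-range condition of Durfee and Rogers [8]. Harrison and Manurangsi [9] study the worst-case Rényi divergence of this class and determine its exact zero-concentrated DP constant. As an inequality, Corollary 3 is the classical bound on a ratio of power means [10, 11]. The device of bounding a linear combination of the two moments first is taken from Rennie [12] and Goldman [13]. Leverage thresholds like the one in Example 7 appear in work on Bayesian case deletion [14, 15].

## 2 Preliminaries

Datasets $\mathbf Y,\mathbf Y'$ are *bounded* neighbors if one record is replaced, and *unbounded* neighbors if one record is added or removed. Our general results hold for either relation. We use the same letter for a distribution and its density with respect to a common dominating measure.

**Definition 1 (Rényi divergence).** For $\alpha>1$,
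$$
D_\alpha(P\|Q)=\frac1{\alpha-1}\log\int P^\alpha Q^{1-\alpha}\in[0,\infty].
$$

**Definition 2 (Privacy notions [1, 3, 4]).** Let $P,Q$ range over the output distributions of a mechanism on ordered neighboring pairs. The mechanism satisfies:

- $(\alpha,\varepsilon)$-Rényi DP (RDP) if always $D_\alpha(P\|Q)\le\varepsilon$;
- $\rho$-zero-concentrated DP (zCDP) if it satisfies $(\alpha,\rho\alpha)$-RDP for all $\alpha>1$;
- pure $\varepsilon$-DP if always $P\le e^\varepsilon Q$ almost everywhere.

## 3 One Identity for Privacy Loss from Posterior Sampling

### 3.1 Privacy Loss of Neighboring Posteriors

Let $\pi$ be a prior with positive density on $\Theta$, and let $\ell(\theta;\mathbf Y)$ be the likelihood. Write $p(\mathbf Y)=\int\ell(\theta;\mathbf Y)\pi(\theta)\,d\theta\in(0,\infty)$. The neighboring posteriors are $P=\pi\,\ell(\cdot;\mathbf Y)/p(\mathbf Y)$ and $Q=\pi\,\ell(\cdot;\mathbf Y')/p(\mathbf Y')$. In the notation of [2],
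$$
\frac PQ=e^{c_1+c_2},\qquad c_1(\theta)=\log\frac{\ell(\theta;\mathbf Y)}{\ell(\theta;\mathbf Y')},\qquad c_2=\log\frac{p(\mathbf Y')}{p(\mathbf Y)}.\tag{1}
$$
We take $c_1$ to be real-valued, as [2] implicitly does; Remark 2 covers vanishing likelihoods. For $t\in\mathbb R$, put
$$
\Lambda(t)=\log\mathbb E_P\big[e^{tc_1}\big]\in(-\infty,\infty].
$$

### 3.2 Characterization in Both Directions

**Theorem 1 (Rényi divergence between neighboring posteriors).** *We have $c_2=\Lambda(-1)$, and for every $\alpha>1$,*
$$
D_\alpha(P\|Q)=c_2+\frac{\Lambda(\alpha-1)}{\alpha-1}
=\log\Big[\mathbb E_P\big[e^{-c_1}\big]\,\big(\mathbb E_P\big[e^{(\alpha-1)c_1}\big]\big)^{\frac1{\alpha-1}}\Big],\tag{2}
$$
$$
D_\alpha(Q\|P)=\frac{\Lambda(-\alpha)-\alpha\Lambda(-1)}{\alpha-1}.\tag{3}
$$
*The value $+\infty$ is allowed in both equations.*

Appendix A.1 contains the proof. Eq. (2) is Theorem 3 of [2], and $c_2=\Lambda(-1)$ is the identity in their Lemma 2. Unlike their Remark 4, Eq. (3) involves no expectation under $Q$.

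Both divergences are values of the same expression,
$$
\mathcal D(t)=\frac{\Lambda(t)+t\Lambda(-1)}{\alpha-1},\qquad
t=\alpha-1\ \text{(forward)},\quad t=-\alpha\ \text{(reverse)}.\tag{4}
$$
Adding a constant $m$ to $c_1$ adds $mt$ to $\Lambda(t)$ and leaves $\mathcal D$ unchanged. We may therefore shift $c_1$ freely.

**Remark 2 (Vanishing likelihoods).** If likelihoods can vanish, $c_1$ takes values in $(-\infty,\infty]$ under $P$. The proof then applies with the integral restricted to $\{P>0\}$. It gives the first equality of Eq. (2) in all cases, and the whole theorem when $Q\ll P$. This condition cannot be dropped, since in general $\Lambda(-1)=c_2+\log Q(P>0)$.

## 4 DP Guarantees with a Uniformly Bounded Log-Likelihood Ratio

The next two results contain Corollaries 5 and 6 of [2].

**Corollary 3 (Sharp RDP guarantee).** *Let $c_1\in[a,b]$ with $\Delta=b-a>0$. For $\alpha>1$, put $A=e^{-\Delta}$ and $B=e^{(\alpha-1)\Delta}$. Then*
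$$
\max\{D_\alpha(P\|Q),D_\alpha(Q\|P)\}\le\varepsilon_{\rm ub}(\alpha,\Delta)
:=\log\frac{(\alpha-1)(B-A)}{\alpha(B-1)}+\frac1{\alpha-1}\log\frac{B-A}{\alpha(1-A)}.
$$
*If every neighboring pair admits such an interval of length $\Delta$, OPS satisfies $(\alpha,\varepsilon_{\rm ub})$-RDP. For every $\alpha$, $\Delta$ and sample size $n\ge1$, some Bernoulli model attains equality under bounded neighboring.*

Appendix A.2 gives the details. The idea is to bound the two logarithms in Eq. (2) by tangent lines. This leaves the expectation of one convex function that takes equal values at the two ends of the interval. It replaces the convex-order comparison, the maximization over two-point laws and the substitution of the maximizer in [2].

**Corollary 4 (Pure-DP guarantee).** *In the setting of Corollary 3, $|\log(P/Q)|\le\Delta=\sup_{\alpha>1}\varepsilon_{\rm ub}(\alpha,\Delta)$. If the hypothesis holds for all neighboring pairs, OPS satisfies pure $\Delta$-DP.*

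See Appendix A.3.

## 5 DP Guarantees with a Sub-Gaussian Log-Likelihood Ratio

Centering $c_1$ gives Corollary 8 of [2], as shown in Appendix A.4.

**Corollary 5 (Sub-Gaussian guarantee).** *Suppose that $\log\mathbb E_P[e^{t(c_1-\mathbb E_Pc_1)}]\le t^2\bar\sigma^2/2$ for every $t\in\mathbb R$ and every ordered neighboring pair. Then OPS satisfies $(\alpha,\alpha\bar\sigma^2/2)$-RDP for all $\alpha>1$, that is, $(\bar\sigma^2/2)$-zCDP.*

### 5.1 Gaussian Likelihood with Gaussian Prior

In these models $c_1$ is a polynomial of degree at most two in a Gaussian vector. It need not be sub-Gaussian, but Eq. (4) can be evaluated exactly.

**Proposition 6 (Quadratic log-likelihood ratio).** *Suppose that, under $P$,*
$$
c_1=\mathrm{const}+\sum_{j=1}^d\big(g_jZ_j-\tfrac12\lambda_jZ_j^2\big)
$$
*with independent standard normal $Z_j$. Then every $\lambda_j<1$. For $t\in\{\alpha-1,-\alpha\}$, define*
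$$
F_t(\lambda)=-\frac{\log(1+t\lambda)+t\log(1-\lambda)}{2(\alpha-1)},\qquad
G_t(\lambda)=\frac{\alpha}{(1-\lambda)(1+t\lambda)}.
$$
*If $1+t\lambda_j>0$ for all $j$, then*
$$
\mathcal D(t)=\sum_{j=1}^d\big[F_t(\lambda_j)+\tfrac12g_j^2\,G_t(\lambda_j)\big].
$$
*Otherwise $\mathcal D(t)=\infty$.*

**Example 7 (Linear regression and the Gaussian-Gaussian pair).** Let $y_i\sim\mathcal N(\mathbf x_i^\top\beta,\sigma^2)$ with $\sigma^2$ known and $\|\mathbf x_i\|\le R$. Give $\beta$ a Gaussian prior with covariance $\tau^2I$. Then $P=\mathcal N(\mu,\Sigma)$, where $\Sigma^{-1}=\tau^{-2}I+\sigma^{-2}\sum_i\mathbf x_i\mathbf x_i^\top$. Put
$$
r=\frac{\mathbf x_n^\top\mu-y_n}{\sigma},\qquad
\lambda=\frac{\mathbf x_n^\top\Sigma\mathbf x_n}{\sigma^2},\qquad
\bar\lambda=\frac{\tau^2R^2}{\sigma^2+\tau^2R^2}.
$$
Then $\lambda\le\bar\lambda$, and the following hold.

1. *Bounded neighboring, with $y_n$ replaced by $y_n'$.* Both divergences equal $\alpha\lambda(y_n-y_n')^2/(2\sigma^2)$. This is at most $2\alpha k^2\lambda$ when $|y_n-y_n'|\le2k\sigma$.
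2. *Unbounded neighboring, with record $n$ removed.* The two divergences are
$$
\mathcal D(t)=F_t(\lambda)+\tfrac12r^2\lambda\,G_t(\lambda),\tag{5}
$$
except that the reverse one is infinite when $\alpha\lambda\ge1$. If $|r|\le k^*$ and $\alpha\bar\lambda<1$, substituting $(k^*,\bar\lambda)$ for $(r,\lambda)$ gives an upper bound.

The Gaussian-Gaussian pair is the scalar case $\mathbf x_i=1$, where $1/\lambda=n+\sigma^2/\tau^2$.

Both results are proved in Appendix A.5. With $\omega=1/\lambda$, they give the divergence formulas and privacy bounds of Propositions 11 and 12 in [2]. The reverse direction needs neither the case-deleted posterior nor the Sherman–Morrison formula.

## 6 Discussion

The privacy loss of OPS in both directions is encoded in $\Lambda$, so any bound on $\Lambda$ at the required points gives a guarantee. In particular, the proof of Corollary 5 also yields Corollary 13 of [2] (Appendix A.4).

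**Corollary 8 (Sub-exponential guarantee).** *Suppose that $0<b<\min\{1,(\alpha-1)^{-1}\}$ and*
$$
\log\mathbb E_P\big[e^{t(c_1-\mathbb E_Pc_1)}\big]\le\frac{t^2\nu^2}{2(1-b|t|)}\qquad\text{whenever }b|t|<1.\tag{6}
$$
*Then*
$$
D_\alpha(P\|Q)\le\frac{\nu^2}{2}\cdot\frac{\alpha(1-2b)+2b}{(1-b)(1-b(\alpha-1))}.
$$
*If every ordered neighboring pair has such parameters $(\nu,b)$, the supremum of this bound over pairs is an RDP guarantee of order $\alpha$.*

**Remark 9 (Covariate replacement).** In Example 7, take a centered prior, assume all responses satisfy $|y|\le M$, and replace an entire record. With $\kappa=\tau^2R^2/\sigma^2$, Eq. (6) holds for
$$
b=\kappa,\qquad \nu^2=\kappa^2+\kappa(2+n\kappa)^2M^2/\sigma^2
$$
(Appendix A.6). Remark 14 of [2] has the larger values $b=4\kappa$ and $\nu^2=16\kappa^2+8\kappa(1+n^2\kappa^2)M^2/\sigma^2$.

We have not revisited the categorical and generalized linear model applications in [2]. They follow from the results above in the same way as there.

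We deliberately omit the conversion from $\rho$-zCDP to $\sqrt{2\rho}$-Gaussian DP quoted in [2], because it fails in general. Take the model of Appendix A.2 with $n=1$ and a uniform prior. Hoeffding's lemma and Corollary 5 give $(\Delta^2/8)$-zCDP, and the two posteriors have total variation distance $\tanh(\Delta/4)$. Gaussian DP with parameter $\Delta/2$ would bound this by the distance between $\mathcal N(0,1)$ and $\mathcal N(\Delta/2,1)$, hence by $\Delta/(2\sqrt{2\pi})$. That bound is violated for small $\Delta$. The RDP guarantees are unaffected.

## Appendix

Throughout, $s=\alpha-1$ and all expectations are under $P$.

### A.1 Proof of Theorem 1

By Eq. (1), for every real $t$,
$$
\Lambda(t)+tc_2=\log\int P^{1+t}Q^{-t}.
$$
At $t=-1$, $t=s$ and $t=-\alpha$, the right side is respectively $0$, $sD_\alpha(P\|Q)$ and $sD_\alpha(Q\|P)$. These are the three assertions. ∎

### A.2 Proof of Corollary 3

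**Upper bound.** Let $X=c_1-a\in[0,\Delta]$, and write $\varepsilon_{\rm ub}=\log u+s^{-1}\log v$ with
$$
u=\frac{s(B-A)}{\alpha(B-1)},\qquad v=\frac{B-A}{\alpha(1-A)}.
$$
The function
$$
h(x)=\frac{e^{-x}}u+\frac{e^{sx}}{sv}=\frac\alpha s\cdot\frac{(B-1)e^{-x}+(1-A)e^{sx}}{B-A}
$$
is convex and equals $\alpha/s$ at $x=0$ and $x=\Delta$. Hence $h(X)\le\alpha/s$. Eq. (2), shift invariance and $\log z\le z-1$ give
$$
D_\alpha(P\|Q)-\varepsilon_{\rm ub}
=\log\frac{\mathbb E e^{-X}}u+\frac1s\log\frac{\mathbb E e^{sX}}v
\le\mathbb E\,h(X)-\frac\alpha s\le0.\tag{A.1}
$$
Exchanging the datasets replaces $c_1$ by $-c_1$, which also lies in an interval of length $\Delta$. The same bound therefore holds for $D_\alpha(Q\|P)$.

**Attainment.** The secant slopes of the strictly convex function $t\mapsto e^{t\Delta}$ over $[-1,s-1]$, $[-1,s]$ and $[0,s]$ are increasing:
$$
\frac{A(B-1)}s<\frac{B-A}\alpha<\frac{B-1}s.
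$$
Thus $A<u<1$.

Take Bernoulli($\theta$) records with $\Theta=\{\eta,1-\eta\}$ and $\eta=(1+e^{\Delta/2})^{-1}$. Every replacement has $|c_1|\le\Delta/2$. Let $\mathbf Y$ consist of $n$ ones, and obtain $\mathbf Y'$ by changing one of them to zero. Then $c_1=\log\frac\theta{1-\theta}$, so $X=c_1+\Delta/2$ takes exactly the values $0$ and $\Delta$.

Since $A<u<1$, some distribution $P$ with positive mass on both points has $\mathbb Ee^{-X}=u$. It is the posterior given $\mathbf Y$ under the prior $\pi(\theta)\propto P(\theta)\theta^{-n}$. Because $h(X)=1+1/s$ identically, we also have $\mathbb Ee^{sX}=v$. Both logarithms in Eq. (A.1) vanish, giving equality. ∎

### A.3 Proof of Corollary 4

Since $c_1\in[a,b]$, we have $c_2=\Lambda(-1)\in[-b,-a]$. Therefore $|\log(P/Q)|=|c_1+c_2|\le\Delta$, which gives pure DP and $D_\alpha\le\Delta$ in both directions. Applying this to the pair that attains Corollary 3 shows $\varepsilon_{\rm ub}\le\Delta$. As $\alpha\to\infty$, we have $u\to1$ and $s^{-1}\log v\to\Delta$, so the supremum is $\Delta$. ∎

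### A.4 Proof of Corollaries 5 and 8

By shift invariance, assume $\mathbb Ec_1=0$. Applying Eq. (6) at $t=-1$ and $t=s$ gives
$$
D_\alpha(P\|Q)=\Lambda(-1)+\frac{\Lambda(s)}s
\le\frac{\nu^2}2\Big(\frac1{1-b}+\frac s{1-bs}\Big)
=\frac{\nu^2}2\cdot\frac{\alpha(1-2b)+2b}{(1-b)(1-bs)}.
$$
The same calculation with $b=0$ and $\nu=\bar\sigma$ gives $\alpha\bar\sigma^2/2$. Taking the supremum over ordered pairs covers both directions. ∎

### A.5 Proof of Proposition 6 and Example 7

**Proposition 6.** Drop the constant in $c_1$. Completing the square gives
$$
\log\mathbb E\,e^{t(gZ-\lambda Z^2/2)}=-\frac12\log(1+t\lambda)+\frac{t^2g^2}{2(1+t\lambda)}\tag{A.2}
$$
if $1+t\lambda>0$, and $+\infty$ otherwise. By independence, $\Lambda(t)$ is the sum of these terms over $j$. Since $\Lambda(-1)$ is finite by Theorem 1, every $\lambda_j<1$.

Substitute into Eq. (4). The logarithmic terms give $F_t(\lambda_j)$. The coefficient of $g_j^2/2$ is
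$$
\frac1s\Big(\frac{t^2}{1+t\lambda_j}+\frac t{1-\lambda_j}\Big)
=\frac{t(t+1)}{s(1-\lambda_j)(1+t\lambda_j)}=G_t(\lambda_j),
$$
because $t(t+1)=\alpha s$ for both $t=s$ and $t=-\alpha$. ∎

**Example 7.** Under $P$, we can write $(\mathbf x_n^\top\beta-y_n)/\sigma=r+\sqrt\lambda Z$ with $Z$ standard normal. Up to additive constants,
$$
c_1=\frac{y_n-y_n'}\sigma\sqrt\lambda\,Z\quad\text{(replacement)},\qquad
c_1=-r\sqrt\lambda\,Z-\tfrac12\lambda Z^2\quad\text{(removal)}.
$$
Proposition 6 gives both formulas, using $F_t(0)=0$ and $G_t(0)=\alpha$ in the first case.

Next, $\Sigma^{-1}\succeq\tau^{-2}I+\sigma^{-2}\mathbf x_n\mathbf x_n^\top$, and the matrix on the right multiplies $\mathbf x_n$ by $\tau^{-2}+\sigma^{-2}\|\mathbf x_n\|^2$. Hence
$$
\lambda\le\frac{\tau^2\|\mathbf x_n\|^2}{\sigma^2+\tau^2\|\mathbf x_n\|^2}\le\bar\lambda.
$$
Finally, where $0\le\lambda<1$ and $1+t\lambda>0$, the function $\lambda G_t(\lambda)=\frac\alpha{1-\lambda}\cdot\frac\lambda{1+t\lambda}$ is a product of nonnegative increasing functions. Also $F_t'(\lambda)=\lambda G_t(\lambda)/2\ge0$. So Eq. (5) is nondecreasing in $\lambda$ and in $|r|$. ∎

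### A.6 Proof of Remark 9

Let $H=\mathbf x_n\mathbf x_n^\top-\mathbf x_n'\mathbf x_n'^\top$. It has rank at most two and satisfies $-R^2I\preceq H\preceq R^2I$. Writing $\beta=\mu+\Sigma^{1/2}\mathbf Z$ and rotating $\mathbf Z$ puts $c_1$ in the form of Proposition 6. The $\lambda_j$ are the eigenvalues of $\sigma^{-2}\Sigma^{1/2}H\Sigma^{1/2}$, and
$$
\|g\|=\sigma^{-2}\big\|\Sigma^{1/2}(y_n\mathbf x_n-y_n'\mathbf x_n'-H\mu)\big\|.
$$
Since $\Sigma\preceq\tau^2I$, we have $|\lambda_j|\le\kappa$ and $\sum_j\lambda_j^2\le2\kappa^2$. The mean $\mu=\sigma^{-2}\Sigma\sum_iy_i\mathbf x_i$ has norm at most $n\tau^2MR/\sigma^2$. It follows that $\|g\|^2\le\kappa(2+n\kappa)^2M^2/\sigma^2$.

Center Eq. (A.2) by adding $t\lambda/2$, and use $x-\log(1+x)\le x^2/(2(1-|x|))$ for $|x|<1$. For $\kappa|t|<1$, this gives
$$
\log\mathbb E\,e^{t(c_1-\mathbb Ec_1)}
\le\frac{t^2\big(\tfrac12\sum_j\lambda_j^2+\|g\|^2\big)}{2(1-\kappa|t|)}
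\le\frac{t^2\nu^2}{2(1-\kappa|t|)}.\qquad∎
$$
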